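# Single-mode Dicke simulators as universal transverse-field annealers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossless, far blue-detuned, single-mode Dicke model with engineered couplings realizes the quantum annealing Hamiltonian of number partitioning. For polynomially bounded integers the classical problem is easy. We prove that the quantum device is nevertheless universal. For every Ising problem we construct a list of polynomially many, polynomially bounded integers such that lowering the common atomic detuning reproduces the transverse-field anneal of that problem. Spectrum and states agree to inverse-polynomial accuracy, down to an inverse-polynomial field. On the whole preceding part of the path, the gap in the symmetry sector of the initial state is at least inverse-polynomial. As consequences, the ground energy problem of this rank-one spin model is StoqMA-complete, and a non-monotone schedule of the detuning can run any quantum circuit. All overheads are polynomial, though of large degree.

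---

Quantum annealing [1] asks little of the hardware: an Ising cost function and a transverse field that is slowly turned off. Even so, a general cost function on $n$ spins has of order $n^2$ independent couplings. It is natural to ask how much of this wiring can be replaced by a collective interaction.

The simplest collective interaction is that of the Dicke model [2], in which all atoms exchange photons through a cavity. Rotondo, Cosentino Lagomarsino and Viola [3] related its disordered multimode version to a quantum Hopfield network. They also proposed that one blue-detuned mode, with engineered couplings and an annealed atomic detuning, could attack number partitioning. Related schemes exist for trapped ions and central spins [4], and annealing of random instances has been studied by approximate and numerical methods [5]. Proposals that reach arbitrary Ising problems use many modes, or one bus with individually modulated sites [6]. In complexity theory, the transverse-field Ising model with a programmable interaction graph is complete for StoqMA, the class of stoquastic ground energy problems [7,8]. Under a pulsed global field it can run any circuit [9].

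There are good reasons to expect far less from one static mode. Its interaction matrix has rank one, and fixed-rank quantum Hopfield dynamics can be simulated on logarithmically many qubits [10]. Moreover, number partitioning is hard only when the numbers are superpolynomially large. At polynomial precision, dynamic programming solves it [11].

In this Letter we prove that the device of Ref. [3], at polynomial precision, can emulate every transverse-field Ising annealer. Our lists have exponentially many perfect partitions, and quantum fluctuations choose among them. The choice is governed by the additive relations among the numbers, which can encode any interaction graph.

We consider the Hamiltonian

$$H_D=\omega\, b^\dagger b+\Delta\sum_{i=1}^N\sigma^z_i+\sum_{i=1}^N g_i(b+b^\dagger)\sigma^x_i,\qquad g_i=\tfrac12|\omega|^{1/2}a_i, \tag{1}$$

with positive integers $a_i$ and blue detuning, $\omega<0$. Write $Z_i=\sigma_i^x$ and $X_i=-\sigma_i^z$. If the cavity starts empty and $|\omega|$ is a large enough polynomial, the atoms evolve for any prescribed polynomial time under

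$$H(\Delta)=\Big(\tfrac12\sum_i a_iZ_i\Big)^2-\Delta\sum_iX_i, \tag{2}$$

up to an inverse-polynomial error. A configuration with $\sum_i a_iZ_i=0$ is a *perfect partition*. The atoms start in their ground state $|+\rangle^{\otimes N}$. Under Eq. (2) they remain in the sector $\mathcal S$ of states invariant under $\prod_iX_i$ and under permutations of atoms with equal $a_i$. By Perron–Frobenius, $\mathcal S$ contains the ground state.

The annealer to be emulated is

$$H_I(\Gamma)=\sum_{1\le u<v\le n}J_{uv}Z_uZ_v+\sum_{v=1}^nJ_{0v}Z_v-\Gamma\sum_{v=1}^n\gamma_vX_v. \tag{3}$$

**Theorem.** *Let $0<\epsilon\le c/n^2$, where $c$ is a small absolute constant. Let $|J_{uv}|\le1$ for $0\le u<v\le n$, and $1\le\gamma_v\le1/\epsilon$. In time $\mathrm{poly}(1/\epsilon)$ one can compute positive integers $a_1,\dots,a_N$, with $N$ and all $a_i$ at most $\mathrm{poly}(1/\epsilon)$, and inverse-polynomial scales $\Delta_*,\lambda_*$, with the following properties. Put $\Gamma=(\Delta/\Delta_*)^6$ and $\lambda=\lambda_*(\Delta/\Delta_*)^4$, and restrict $H(\Delta)$ to $\mathcal S$.*

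*(a) Whenever $\Gamma\ge1/\epsilon$,*

$$\operatorname{gap}H(\Delta)\ge 1/\mathrm{poly}(1/\epsilon). \tag{4}$$

*(b) Whenever $\epsilon\le\Gamma\le1/\epsilon$, there are an isometry $\mathcal E_\Delta$ onto the span of the $2^n$ lowest eigenvectors, and a shift $e(\Delta)$ computable in polynomial time, such that*

$$\big\|\mathcal E_\Delta^\dagger H(\Delta)\mathcal E_\Delta-e(\Delta)-\lambda H_I(\Gamma)\big\|\le\lambda\epsilon,\qquad\|\mathcal E_\Delta-\mathcal E\|\le\epsilon. \tag{5}$$

*The isometry $\mathcal E$ does not depend on $\Delta$. There are atoms $i_0,\dots,i_n$ such that $\mathcal E|z\rangle$ is a superposition of perfect partitions with $Z_{i_0}Z_{i_v}=z_v$.*

Three consequences follow. The first concerns the protocol of Ref. [3] itself.

**Corollary 1.** *Suppose that $H_I(\Gamma)$ has gap at least $\delta$ for $\epsilon\le\Gamma\le1/\epsilon$, where $4\epsilon\le\delta\le1$. Then one linear downward ramp of $\Delta$, of polynomial duration, takes $|+\rangle^{\otimes N}$ to within $O(\epsilon/\delta)$ of the encoded ground state of $H_I(\epsilon)$.*

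**Corollary 2.** *Estimating the ground energy of Eq. (2) to inverse-polynomial precision, with polynomially bounded $a_i$ and $\Delta$, is StoqMA-complete.*

The same problem is in P at $\Delta=0$. For red detuning the square in Eq. (2) changes sign, the model is ferromagnetic, and the problem is in BPP [12]. Both the quantum fluctuations and the sign of the detuning therefore matter.

**Corollary 3.** *With polynomially bounded static couplings and a non-monotone schedule $\Delta(t)$, Eq. (2), started from $|+\rangle^{\otimes N}$, simulates any quantum circuit with polynomial overhead.*

We now describe the construction. Complete proofs are in the supporting material. We use even integers

$$1/\epsilon\ll U\ll\Lambda\ll A\ll L\ll K\ll B, \tag{6}$$

each a large fixed power of the one before, up to rounding. The list has three parts.

- The *register* consists of dimers: pairs of numbers close to $A$ that differ by 2. Three dimers encode one Ising spin.
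- The *mediators* are groups of equal numbers $m$, each a difference of two register numbers.
- The *buffer* consists of $K$ copies of $B+1$ and about $L^2B^2/K$ copies of $B$.

We call the register and the mediators together the *program*. The buffer absorbs any imbalance of the program. It behaves as a planar rotor with angle $\varphi$ and integer momentum $y$:

$$H\approx y^2-E\cos\varphi-\Delta\sum_{i\in\text{program}}\big(\sigma_i^+e^{ia_i\varphi}+\text{h.c.}\big),\qquad E\approx(L\Delta)^2. \tag{7}$$

Here $\sigma_i^\pm$ raise and lower $Z_i$. The rotor tolerates a mismatch of order $w=(1+E)^{1/4}$, so lowering $\Delta$ resolves the numbers more and more finely.

At small $E$ only nearly exact additive relations survive. If $a_i-a_j=m$, spins $i$ and $j$ can flip together with a mediator, and the virtual repetition of this process couples them. As in other mediator gadgets [13], the coupling is tunable, here through the multiplicity of $m$. The register Hamiltonian becomes

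$$\lambda\Big[-\sum_m\kappa_m\{F_m,F_m^\dagger\}-r\sum_\alpha\tau_\alpha\Big],\qquad F_m=\sum_{a_i-a_j=m}\sigma_i^+\sigma_j^-. \tag{8}$$

The strengths $\kappa_m$ are programmable, $\tau_\alpha$ flips the two spins of dimer $\alpha$ when they are antiparallel, and $r\propto\Delta^2$. Flipping three dimers gives a logical field proportional to $r^3\propto\Delta^6$. The mechanism is a programmable form of order by disorder [14].

The main obstacle is reaching this regime. While $w$ sweeps through the spacings of the list, the program is a strongly interacting XY magnet, to which gadget arguments do not apply. We control it with a general inequality. Consider $N'$ spins grouped in pairs, and

$$H_{XY}=-\sum_i\mu_iX_i-\sum_{i,j}G_{ij}(X_iX_j+Y_iY_j). \tag{9}$$

Assume that $\mu_i\ge0$, that $G$ is positive semidefinite with nonnegative entries, and that $G_{ij}$ depends only on the pairs containing $i$ and $j$. Then

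$$\operatorname{gap}H_{XY}\ge\frac{4\min_iG_{ii}}{N'^{\,4}}. \tag{10}$$

The recent Lee–Yang gap bounds [15] are proportional to the smallest field, whereas Eq. (10) survives when some or all fields vanish. Its proof combines those bounds with a Ginibre-type inequality [16] and spin reflection positivity [17].

In conclusion, one cavity mode, static couplings and one global control are enough to emulate a fully connected transverse-field annealer with polynomial overhead. This is a statement about computational power and not a practical design. We neglect losses, the polynomials have large degree, and the ramp stops at a small nonzero detuning. The couplings and $|\omega|$ grow with $N$, so the result lies outside the mean-field scaling in which Ref. [3] proposed product ground states. The lists are highly structured, and we make no claim about random instances.

### References

[1] T. Kadowaki and H. Nishimori, Phys. Rev. E **58**, 5355 (1998); E. Farhi et al., Science **292**, 472 (2001).

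[2] R. H. Dicke, Phys. Rev. **93**, 99 (1954).

[3] P. Rotondo, M. Cosentino Lagomarsino and G. Viola, Phys. Rev. Lett. **114**, 143601 (2015).

[4] T. Graß et al., Nat. Commun. **7**, 11524 (2016); G. Anikeeva et al., PRX Quantum **2**, 020319 (2021).

[5] V. N. Smelyanskiy, U. v. Toussaint and D. A. Timucin, arXiv:quant-ph/0202155; V. S. Denchev et al., arXiv:1512.02206.

[6] V. Torggler, S. Krämer and H. Ritsch, Phys. Rev. A **95**, 032310 (2017); T. Onodera, E. Ng and P. L. McMahon, arXiv:1907.05483.

[7] S. Bravyi and M. Hastings, arXiv:1410.0703.

[8] S. Piddock and A. Montanaro, Quantum Inf. Comput. **17**, 636 (2017).

[9] S. Lloyd, arXiv:1812.11075; M. Werner, arXiv:2607.01227.

[10] M. Lutz, R. Trivedi and J. I. Cirac, arXiv:2609.40162.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979).

[12] S. Bravyi, arXiv:1402.2295; S. Bravyi and D. Gosset, arXiv:1612.05602.

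[13] R. Oliveira and B. M. Terhal, Quantum Inf. Comput. **8**, 900 (2008).

[14] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980).

[15] S. Bravyi, D. Gosset, Y. Liu and B. Wong, arXiv:2607.14401, Theorem 1. See also C. Rayudu and J. Takahashi, arXiv:2607.10765.

[16] C. Benassi, B. Lees and D. Ueltschi, arXiv:1510.03215, Corollary 2.

[17] T. Kennedy, E. H. Lieb and B. S. Shastry, J. Stat. Phys. **53**, 1019 (1988); E. H. Lieb, Phys. Rev. Lett. **62**, 1201 (1989).

[18] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1976), Chaps. II and VII; S. Bravyi, D. P. DiVincenzo and D. Loss, Ann. Phys. **326**, 2793 (2011).

[19] J.-M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[20] S. Jansen, M.-B. Ruskai and R. Seiler, J. Math. Phys. **48**, 102111 (2007).

---

## Single-mode Dicke simulators as universal transverse-field annealers: supporting material

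This material proves the statements of the main text.

**Conventions.** The letters $C,c$ denote absolute constants. The exponent in $\mathrm{poly}(x)$ never depends on parameters to the right of $x$ in Eq. (6), so those can be chosen afterwards. Quantities bounded by $\mathrm{poly}(L)e^{-c\sqrt\Lambda}$ are called *negligible*. For a small enough constant in the Theorem, they are below every inverse power of $L$ that we need. We omit additive constants in Hamiltonians.

**The list.** Add a logical spin $v=0$ with $\gamma_0=\epsilon^3$, and put $U_v=U\gamma_v^{-1/2}$. Divide the labels $\alpha=1,\dots,3(n+1)$ into clusters $v=0,\dots,n$ of three labels each. The integers $d_\alpha=\alpha+6(n+1)\alpha^2$ have pairwise distinct nonzero differences. Dimer $\alpha$ consists of

$$a_{\alpha1}=A+\Lambda d_\alpha,\qquad a_{\alpha2}=A+\Lambda d_\alpha+2.$$

The mediator values and strengths are as follows.

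- For $\alpha>\beta$ in the same cluster $v$, use both values $m=\Lambda(d_\alpha-d_\beta)\pm2$, with $\kappa_m=U_v$.
- For each $J_{uv}\ne0$, pick dimers $\alpha>\beta$, one from each of the two clusters. If $J_{uv}>0$, use $m=\Lambda(d_\alpha-d_\beta)$ with $\kappa_m=J_{uv}$. If $J_{uv}<0$, use $m=\Lambda(d_\alpha-d_\beta)+2$ with $\kappa_m=2|J_{uv}|$.

The value $m$ occurs $2j_m$ times, where $j_m=\lceil m\sqrt{\Lambda\kappa_m/8}\,\rceil$. The program thus has $N_p\le\mathrm{poly}(\Lambda)$ spins. Its numbers are even, so $S=\frac12\sum_{\text{program}}a_iZ_i$ is an integer.

The buffer has $K$ *slack* spins of value $B+1$ and $Q$ *reference* spins of value $B$, where $Q$ is an even integer nearest to $L^2B^2/K$. The collective spins of the mediator, slack and reference groups are $M_m$, $M_s$ and $M_r$. On $\mathcal S$ each has maximal length, which is an integer.

**Cited results.** We use the following three facts.

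**(P)** [18] Let $H_0\ge0$ have a finite-dimensional kernel with projector $P$, no other spectrum below $g$, and reduced resolvent $R$. Suppose that $\pm V\le\eta(H_0+g)$ as forms, with $\eta\le c$. Then an isometry maps $\operatorname{ran}P$ onto the span of the $\operatorname{rank}P$ lowest eigenvectors of $H_0+V$. It is within $C\eta$ of the inclusion and respects common symmetries of $H_0$ and $V$. It pulls $H_0+V$ back to $\sum_{p\ge1}H_p$, with $\|H_p\|\le g(C\eta)^p$. Each $H_p$ is a universal combination of products $PVR^{q_1}V\cdots R^{q_{p-1}}VP$, where $R^0:=P$. In particular $H_1=PVP$ and $H_2=-PVRVP$, and $H_3=PVRVRVP$ when $PVP=0$.

**(LY)** [15] Let $H=-\sum_{i<j}G_{ij}(X_iX_j+Y_iY_j)-\sum_i(\mu_iX_i+\nu_iY_i)$, with all coefficients nonnegative. Then $\operatorname{gap}H\ge2\min_i\nu_i$, and symmetrically $\operatorname{gap}H\ge2\min_i\mu_i$.

**(G)** [16] In any Gibbs state of the same Hamiltonian, $\partial\langle Y_j\rangle/\partial\mu_i\le0$.

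### S.I. Derivation of Equation (2)

Let $\Sigma=\frac12\sum_ia_iZ_i$ and $\mathcal D=\exp[|\omega|^{1/2}\omega^{-1}\Sigma(b-b^\dagger)]$. Then

$$\mathcal D^\dagger H_D\mathcal D=\omega b^\dagger b-\operatorname{sgn}(\omega)\Sigma^2-\Delta\sum_i\mathcal D^\dagger X_i\mathcal D.$$

On states with an empty cavity, $\mathcal D^\dagger X_i\mathcal D-X_i$ has norm at most $a_i|\omega|^{-1/2}$, and $\mathcal D^{\pm1}-1$ has norm at most $\|\Sigma\|\,|\omega|^{-1/2}$. Evolution under Eq. (2) keeps the cavity empty. By Duhamel's formula, the two evolutions of such a state differ by at most

$$|\omega|^{-1/2}\Big(1+\int\Delta(t)\,dt\Big)\sum_ia_i .$$

### S.II. Derivation of Equation (7)

We begin with the rotor $h=y^2-E\cos\varphi$ on $\ell^2(\mathbb Z)$. Here $T_a=e^{ia\varphi}$ shifts $y$ by $a$. Let $e_0$ be the ground energy, $\psi$ the positive even ground state, $R$ the reduced resolvent, and $w=(1+E)^{1/4}$.

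The harmonic approximation at large $E$, together with continuity and nondegeneracy, gives $\operatorname{gap}h\ge cw^2$ and $e_0\le-E+Cw^2$. Hence

$$y^2+E(1-\cos\varphi)+w^2\le C(h-e_0+w^2),\qquad R\le C(y^2+w^2)^{-1}. \tag{S.1}$$

Define

$$f(a)=\langle\psi,T_a\psi\rangle,\qquad u_a=R^{1/2}T_a\psi,\qquad G(a,a')=\langle u_a,u_{a'}\rangle.$$

For all $E$ we have $f(1)\ge-e_0/E\ge c\min(1,E)$. For small $E$ we have $f(1)=E+O(E^3)$ and $\langle y^2\rangle=O(E^2)$.

A *word* is a number $\langle\psi,T_{k_1}R^{q_1}T_{k_2}\cdots T_{k_p}\psi\rangle$ with $p\le4$ and $q_i\le3$. Its *mismatch* is $k=\sum_ik_i$.

**Lemma 1.** Let $a,a'$ be positive integers.

1. A word is $O(e^{-c|k|/w})$, and $\|e^{c|y|/w}\psi\|\le C$. For $E\le c$, a word is $O((CE)^{|k|})$ and lies within $O(E)$ of its value at $E=0$.
2. $G(a,a')\ge0$ and $|G(-a,a')|\le C\sqrt{f(a)f(a')}$.
3. $1-f(a)\le Ca^2/w^2$, and
$$\frac{ca}{(a+w)^2}\le\|u_a\|\le\frac C{a+w},\qquad\|u_{a+2}-u_a\|\le\frac{Cw^{-1/2}}{a+w}.$$
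4. If $E\le a^2$, then $G(a,a+2)\ge a^{-2}\big[c\min(1,E)^2/w-f(a)f(a+2)\big]$.

*Proof.* (1) We use the Combes–Thomas argument [19]. For $\nu=\pm c/w$, conjugation by $e^{\nu y}$ changes $h$ by a term whose form is bounded by

$$CE(\nu^2+|\nu||\sin\varphi|)\le Cc\,(h-e_0+w^2),$$

where we used Eq. (S.1). For small $c$, the contour integrals around $e_0$ that give $P$ and the powers of $R$ therefore stay bounded under conjugation. In particular $\|e^{\nu y}\psi\|^2=\|e^{\nu y}Pe^{-\nu y}\|\le C$. Conjugation multiplies $T_a$ by $e^{\nu a}$, which gives the exponential bound. For complex $|E|\le c$, a word is analytic and bounded, and its Taylor series has no terms below order $|k|$. This gives the other claims.

(2) The sequence $\psi$ is log-concave. Indeed, the Trotter factors of $e^{-th}$ are multiplication by a Gaussian and convolution with Poisson weights, and both preserve log-concavity. So $\psi(y-a)/\psi(y)$ increases with $y$, and $\psi(y+a)/\psi(y)$ decreases. Now $G(\pm a,a')=\int_0^\infty C_t(\pm a,a')\,dt$, where

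$$C_t(\pm a,a')=\langle T_{\pm a}\psi,e^{-t(h-e_0)}T_{a'}\psi\rangle-f(a)f(a').$$

This is the covariance of two such ratios, at times $0$ and $t$, in the stationary birth–death chain with law $\psi^2$. Birth–death semigroups preserve monotone functions. Chebyshev's association inequality thus gives $C_t(a,a')\ge0\ge C_t(-a,a')$. Positivity of the kernel and the gap of $h$ then give $|C_t(-a,a')|\le\min\{f(a)f(a'),e^{-ct}\}$. Integrating over $t$ proves the claim.

(3) The first bound follows from $1-\cos a\varphi\le a^2(1-\cos\varphi)$ and Eq. (S.1). The same equation gives, for any $\chi$,

$$\|R^{1/2}T_a\chi\|^2\le C\,\frac{\|\chi\|^2+\|y\chi\|^2/w^2}{(a+w)^2}.$$

Taking $\chi=\psi$ bounds $\|u_a\|$. For $\chi=(T_2-1)\psi$ we have $\|\chi\|\le C/w$ and $\|y\chi\|^2\le\|\chi\|\,\|y^2\chi\|\le Cw$. This bounds $\|u_{a+2}-u_a\|$.

For the lower bound, note that $\langle T_a\psi,(h-e_0)T_a\psi\rangle=a^2$. Cauchy–Schwarz gives $\|u_a\|\ge(1-f(a)^2)/a$. Also $\langle y\psi,T_a\psi\rangle=af(a)/2$ and $y\psi\perp\psi$. Therefore $1-f(a)^2\ge a^2/(a^2+4\langle y^2\rangle)$, where $\langle y^2\rangle\le Cw^2$.

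(4) Since $C_t(a,a+2)\ge0$, we may keep only $t\le a^{-2}$. Positivity of the kernel and Jensen's inequality at the site $y=a$ give

$$\langle T_a\psi,e^{-t(h-e_0)}T_{a+2}\psi\rangle\ge\psi(0)\psi(2)e^{-t(a^2+E)}.$$

The law $\psi^2$ peaks at $0$ and has variance $O(w^2)$, so $\psi(0)^2\ge c/w$. The eigenvalue equation gives $(y^2+E)\psi(y)\ge\frac E2\psi(y-1)$. Hence $\psi(2)\ge c\min(1,E)^2\psi(0)$. ∎

**A large spin as a rotor.** For integer spin $j$, the matrix element of $M^+$ from $\ell$ to $\ell+1$ is $\beta_j(\ell)=[(j+\frac12)^2-(\ell+\frac12)^2]_+^{1/2}$. This formula extends the operator to $\ell^2(\mathbb Z)$, and there

$$\pm\big(M^++M^--(2j+1)\cos\varphi\big)\le C\big((M^z)^2+1\big)/j. \tag{S.2}$$

The added states $|\ell|>j$ decouple. In both uses below, their energies lie far above the band considered.

**First step, $\Delta\le K^3$.** Use the coordinate $y'=M_r^z+M_s^z$ in place of $M_r^z$, and put $x=M_s^z+S$. The square in Eq. (2) is $(By'+x)^2$. By Eq. (S.2), $H=B^2h'+V$, where $h'$ is the rotor with $E'=(Q+1)\Delta/B^2$ and

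$$V=2Bxy'+x^2-\Delta(M_s^+T_1+\text{h.c.})-\Delta\sum_{\text{program}}X_i+V_{\rm err}.$$

Here $\pm V_{\rm err}\le\mathrm{poly}(K)(y'^2+1)/B^2$. Apply (P) to second order, with $g=cB^2$ and $\eta=\mathrm{poly}(K)/B$. Up to an error $\mathrm{poly}(K)/B$, the result is

$$H'=\zeta(M_s^z+S)^2-t_s(M_s^++M_s^-)-\Delta\sum_{\text{program}}X_i. \tag{S.3}$$

The coefficients $t_s=\Delta f(1)$ and $\zeta=1-4\langle yRy\rangle$ are evaluated at $E'$. Clearly $\zeta\le1$. Also $\zeta\ge0$, because by the diamagnetic inequality the ground energy of $(y+\xi)^2-E'\cos\varphi$ is smallest at $\xi=0$.

The slack spins now feel a much weaker field than the program. This is the purpose of the reference group, and it makes the error in the next step small.

**Second step, $\Delta\le K^{2/3}$.** Here $E'\le2L^2K^{-1/3}$ is small, so $\zeta=1-O(E'^2)$. Put

$$y=M_s^z+S,\qquad E=(K+1)t_s=(L\Delta)^2\big(1+O(K^{-1/2})\big).$$

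By Eq. (S.2), $H'$ equals Eq. (7) up to a form bounded by

$$C(E'^2+t_s/K)(y^2+\|S\|^2+1)\le K^{-1/2}(h-e_0+w^2).$$

This is the precise meaning of Eq. (7).

Since $w^2\ge L\Delta/2$, we can apply (P) again, with $g=cw^2$ and $\eta\le CN_p/L$. From now on, $H_p$ denotes the order-$p$ term generated by the last sum in Eq. (7). It is $\Delta^p$ times a sum of products of $p$ spin flips, with words as coefficients. For $p\le4$, the low band of $H$ is described by

$$H_1+\dots+H_p+O\big((N_p\Delta)^{p+1}w^{-2p}+K^{-1/2}w^2\big). \tag{S.4}$$

The first two terms are

$$H_1+H_2=-\Delta\sum_if(a_i)X_i-\frac{\Delta^2}2\sum_{i,j}\Big[G(a_i,a_j)(X_iX_j+Y_iY_j)+G(-a_i,a_j)(X_iX_j-Y_iY_j)\Big]. \tag{S.5}$$

### S.III. Derivation of Equation (8)

Let $L^{-3}\le\Delta\le L^{-5/4}$, so that $E\le2L^{-1/2}$. We use Eq. (S.4) with $p=4$, and give each mediator group its maximal spin $j_m$. Words with $|k|\ge\Lambda/2$ are negligible, and in particular so is $H_1$. The symbol $\simeq$ denotes equality up to a relative error $\mathrm{poly}(\Lambda)/A$.

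**Second order.** Three kinds of terms remain in $H_2$.

- Terms within the mediator groups sum to $H_M=2\Delta^2\sum_mG(m,m)(M_m^z)^2$, with $G(m,m)=m^{-2}+O(E)$.
- Hopping between different groups has mismatch at least 2, so its norm is $O(N_p^2\Delta^2E^2)$.
- Dimer $\alpha$ contributes $-2\Delta^2G(a_{\alpha1},a_{\alpha2})\tau_\alpha$, where $\tau_\alpha=\sigma_{\alpha1}^+\sigma_{\alpha2}^-+\text{h.c.}$

To leading order in $E$, $\psi(\pm\ell)=(E/2)^\ell/(\ell!)^2$. Near $y=A$, the diagonal of $R$ is $\simeq A^{-2}$, and each step off the diagonal costs a further factor $O(EA^{-2})$. Hence

$$G(a_{\alpha1},a_{\alpha2})\simeq A^{-2}(E/2)^2\big(\tfrac14+1+\tfrac14\big)=\tfrac38E^2A^{-2}.$$

The Taylor remainder $O(E^3)$ is absorbed because $L\gg A$. The dimer term is therefore $\simeq-\lambda r\tau_\alpha$, where

$$\lambda=\Lambda\Delta^4/A^4,\qquad r=\tfrac34A^2L^4\Delta^2/\Lambda. \tag{S.6}$$

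**Third order.** Let $P_M$ project on the state with all $M_m^z=0$. A word with an odd number of register flips has $|k|\ge A/2$. Every other term of $H_3$ has an odd number of mediator flips. Thus $P_MH_3P_M$ is negligible.

At $E=0$, summing over the six orders of three flips gives

$$H_3=-\Delta^3\sum_m\sum_{a_i-a_j=m}\theta_{ij}\big(\sigma_i^+\sigma_j^-M_m^-+\text{h.c.}\big)+H_3',$$

where $i,j$ are register spins and

$$\theta_{ij}=2\big(a_i^{-2}a_j^{-2}+a_i^{-2}m^{-2}+a_j^{-2}m^{-2}\big)\simeq\frac4{A^2m^2}.$$

The operator $H_3'$ acts only on mediators and conserves $\sum_mmM_m^z$.

**Fourth order.** At $E=0$, classify the terms of $P_MH_4P_M$ by their number of register flips, which must be even.

- With none, the term is a constant.
- With two, the two mediator flips must cancel within one group. The register flips must then cancel on one spin. These terms sum to a constant plus a combination of the $Z_i$, and that combination vanishes by global flip symmetry.
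- With four, the first and third intermediate states have $|y|\ge A/2$. These terms sum to $O(n^4\Delta^4A^{-4})=\lambda\,O(n^4/\Lambda)$.

**Eliminating the mediators.** Apply (P) with $H_0=H_M$, whose gap is at least $\Delta^2/A^2$. The perturbation has norm at most $\mathrm{poly}(A)(\Delta^2E^2+\Delta^3)$. First order gives the dimer terms and $P_MH_4P_M$.

At second order we keep the term quadratic in $H_3$, evaluated at $E=0$. The operator $H_3'$ gives a constant. It has no cross terms with the rest of $H_3$, because the two lead to different values of $\sum_mmM_m^z$. An excitation $M_m^z=\pm1$ costs $2\Delta^2/m^2$ and has squared matrix element $j_m(j_m+1)$. Up to the relative errors in $\theta_{ij}$, group $m$ therefore contributes

$$-\frac{8j_m(j_m+1)\Delta^4}{A^4m^2}\{F_m,F_m^\dagger\}.$$

By the choice of $j_m$, the coefficient is $-\lambda(\kappa_m+O(1/\Lambda))$.

The other second-order terms, the higher orders, the $O(E)$ corrections and the error in Eq. (S.4) total at most $\mathrm{poly}(A)L^{-1/2}(\Delta^2E^2+\Delta^4)$. This proves Eq. (8), with an error of norm at most

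$$\lambda(1+r)\,\mathrm{poly}(U)/\Lambda. \tag{S.7}$$

### S.IV. Derivation of Equation (5)

Put $z_\alpha=\frac12(Z_{\alpha1}-Z_{\alpha2})$ and $s_\alpha=\frac12(Z_{\alpha1}+Z_{\alpha2})$. Since the differences $d_\alpha-d_\beta$ are distinct, a mediator with offset $\pm2$ resonates with exactly one pair $i,j$. For it, $\{F_m,F_m^\dagger\}=\frac12(1-Z_iZ_j)$. The bracket in Eq. (8) is therefore

$$\sum_vU_v\mathcal K_v(r/U_v)+W,\qquad\mathcal K_v(q)=\sum_{\alpha<\beta\in v}(s_\alpha s_\beta-z_\alpha z_\beta)-q\sum_{\alpha\in v}\tau_\alpha. \tag{S.8}$$

Here $W$ collects the bonds between clusters, and $\|W\|\le Cn^2$.

**One cluster.** The $s_\alpha$ are conserved by $\mathcal K_v$. When all three vanish, $\mathcal K_v$ is a ferromagnetic triangle in a transverse field. For $q>0$ its ground state is unique, and a product trial state shows that its energy is at most $-\sqrt{1+4q^2}-q$. With one, two or three nonzero $s_\alpha$, the lowest energies are $-\sqrt{1+4q^2}$, $-1-q$ and $-1$. So $\mathcal K_v(q)$ has a unique ground state for every $q>0$.

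At $q=0$ there are two ground states, with all $z_\alpha=+1$ or all $z_\alpha=-1$. They define the logical spin, and the next level is higher by 2. For small $q$, the two lowest eigenvectors are within $O(q)$ of their even and odd combinations. Third-order perturbation theory has six paths, each with two denominators equal to 4. The even state is therefore lower by $\frac34q^3(1+O(q))$.

For large $q$ the gap is $q+O(1)$. By continuity,

$$\operatorname{gap}\mathcal K_v(q)\ge c\min(q,q^3)\quad\text{for all }q>0. \tag{S.9}$$

**The bonds.** On the logical states, a bond with offset $+2$ has $\{F_m,F_m^\dagger\}=\frac12(1+z_uz_v)$. A bond with offset 0 has $F_m=\sigma_{\alpha1}^+\sigma_{\beta1}^-+\sigma_{\alpha2}^+\sigma_{\beta2}^-$, and the diagonal part of its anticommutator is $1-z_uz_v$. The remaining part flips only one dimer in each cluster, so it has no matrix elements between logical states. In both cases the bond projects to $J_{uv}z_uz_v$.

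**The logical Hamiltonian.** Define $\Gamma=3r^3/(8U^2)$. By Eq. (S.6), this has the form $(\Delta/\Delta_*)^6$, which fixes $\Delta_*$ and $\lambda_*$. For $\epsilon\le\Gamma\le\epsilon^{-6}$ we have $L^{-3}\le\Delta\le L^{-2}$ and $r/U_v\le\mathrm{poly}(1/\epsilon)U^{-1/3}$. The doublet of cluster $v$ is split by $2\Gamma\gamma_v(1+O(r/U_v))$.

Apply (P) to first order. As $H_0$ take the cluster Hamiltonians with each doublet replaced by its mean energy, so that $g\ge cU\sqrt\epsilon$. The perturbation consists of the splittings, $W$ and the error (S.7). In units of $\lambda$ we obtain

$$\sum_{0\le u<v\le n}J_{uv}Z_uZ_v-\Gamma\sum_{v=0}^n\gamma_vX_v+O\big(\mathrm{poly}(1/\epsilon)U^{-1/3}\big). \tag{S.10}$$

Every reduction has respected the global flip. Its even sector has the basis $(|+,z\rangle+|-,-z\rangle)/\sqrt2$. In this basis, the main part of Eq. (S.10) is

$$H_I(\Gamma)-\Gamma\epsilon^3\prod_{v\ge1}X_v.$$

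For $\Gamma\le1/\epsilon$ the last term has norm at most $\epsilon^2$. This gives the first inequality in Eq. (5). The extra spin and the use of a ferromagnetic doublet as a qubit both follow Ref. [7].

**The encoding.** In this range both rotor ground states are within $O(1/L)$ of the state of zero momentum. Each isometry supplied by (P) is within $\epsilon^2$ of the inclusion. Their composition is thus within $\epsilon$ of a fixed isometry $\mathcal E$.

The state $\mathcal E|z\rangle$ is the flip-symmetrization of the state with the register in $|+,z\rangle$, all $M_m^z=0$, $M_s^z=-S$ and $M_r^z=S$. Its imbalance $B(M_r^z+M_s^z)+M_s^z+S$ vanishes, so it consists of perfect partitions. For $i_v$ take the first spin of any dimer in cluster $v$.

Finally, $e(\Delta)$ is the sum of the omitted constants. These are built from rotor ground energies, polynomially many words, and eigenvalues of six-spin matrices. Truncating $|y|$ at a polynomial computes them to the required inverse-polynomial precision.

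### S.V. Derivation of Equation (10)

Let $D=\min_iG_{ii}$, which we may assume positive. Denote the eigenvalues of $H_{XY}-\nu\sum_iY_i$ by $E_0(\mu,\nu)\le E_1(\mu,\nu)\le\cdots$. In the first two steps $\mu=\nu=0$, and $E_0=E_0(0,0)$.

**Singlets cost energy.** The total spin of each pair is conserved. A singlet decouples from the other spins and has internal energy $4G_{ii}$. Replacing it by the triplet state with zero $Z$ component changes the internal energy to $-4G_{ii}$ and leaves the mean coupling to other spins zero. If $\Pi$ projects on the states in which every pair is a triplet, it follows that

$$H_{XY}-E_0\ge8D(1-\Pi). \tag{S.11}$$

**Magnetization costs energy.** Conjugate the second spin of each pair by $X$. Regard a state as a matrix $\Psi$, with rows indexed by the first spins and columns by the second spins. Since $G$ is positive semidefinite,

$$H_{XY}\Psi=H_{1/2}\Psi+\Psi H_{1/2}-\sum_kO_k\Psi O_k$$

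for Hermitian matrices $H_{1/2}$ and $O_k$. Put $\Psi_L=(\Psi\Psi^\dagger)^{1/2}$ and $\Psi_R=(\Psi^\dagger\Psi)^{1/2}$. As in Ref. [17], polar decomposition and Cauchy–Schwarz give

$$2\operatorname{Tr}\Psi^\dagger O\Psi O\le\operatorname{Tr}\Psi_LO\Psi_LO+\operatorname{Tr}\Psi_RO\Psi_RO.$$

So the energy of $\Psi$ is at least the mean of the energies of $\Psi_L$ and $\Psi_R$.

Let $M=\frac12\sum Z_i$, summed over the first spins. The total magnetization acts as $\Psi\mapsto M\Psi-\Psi M$. The difference $\widetilde M$ of the magnetizations of the two halves acts as $\Psi\mapsto M\Psi+\Psi M$. If the unit vector $\Psi$ has magnetization $q$, a nonzero integer, then

$$\langle\widetilde M\rangle_{\Psi_L}-\langle\widetilde M\rangle_{\Psi_R}=2q.$$

Now $\Pi\widetilde M\Pi=0$ and $\|\widetilde M\|\le N'/2$. Hence $|\langle\widetilde M\rangle_\Phi|\le N'\|(1-\Pi)\Phi\|$ for every unit vector $\Phi$. Consequently

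$$\|(1-\Pi)\Psi_L\|^2+\|(1-\Pi)\Psi_R\|^2\ge2/N'^2.$$

By Eq. (S.11), every sector of nonzero magnetization has energy at least $E_0+\delta_0$, where $\delta_0=8D/N'^2$.

**Response to a $Y$ field.** The operator $\sum_iY_i$ has no matrix elements within the sector of zero magnetization. Minimizing over the norm $x$ of the component outside that sector gives

$$E_0(0,\nu)-E_0(0,0)\ge\min_x(\delta_0x^2-2\nu N'x)=-\nu^2N'^2/\delta_0.$$

Integrate (G) over the fields and let the temperature tend to zero. For $\nu\ge0$ this gives

$$E_0(\mu,0)-E_0(\mu,\nu)\le E_0(0,0)-E_0(0,\nu)\le\nu^2N'^2/\delta_0.$$

**The gap.** The two lowest eigenvectors of $H_{XY}$ can be chosen real, so $\sum_iY_i$ has zero mean in both. The variational principle for the sum of the two lowest eigenvalues yields

$$E_0(\mu,\nu)+E_1(\mu,\nu)\le E_0(\mu,0)+E_1(\mu,0).$$

Together with (LY),

$$2\nu\le E_1(\mu,\nu)-E_0(\mu,\nu)\le\operatorname{gap}H_{XY}+2\nu^2N'^2/\delta_0.$$

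The choice $\nu=\delta_0/(2N'^2)$ proves Eq. (10).

### S.VI. Derivation of Equation (4)

The ground state lies in $\mathcal S$, so it suffices to bound the gap on any invariant space containing $\mathcal S$. We treat four ranges in order of increasing $\Delta$. In the second and third, $\Delta\le K^{2/3}$ and $C_0$ is a large constant.

**Range 1: $\Gamma\ge1/\epsilon$ and $\Delta\le L^{-5/4}$.**

For $\Gamma\le\epsilon^{-6}$, the transverse field dominates Eq. (S.10) in the even sector, and the gap is at least $\lambda\Gamma$.

For larger $\Gamma$, Eq. (S.9) gives each cluster in Eq. (S.8) a gap of at least $c\min(r,\epsilon^3\Gamma)$. This is much larger than $\|W\|$. It is also at least $c\epsilon^3r/U^2$, which dominates the error (S.7) in units of $\lambda$. So the gap is at least $\lambda$.

**Range 2: $\Delta\ge L^{-5/4}$ and $w\le C_0A$.**

Here $\Delta\le CA^2/L$ and $\Delta\le C L^{-1/4}\min(1,E)^2$. By Eq. (S.4) with $p=2$, it is enough to prove

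$$\operatorname{gap}(H_1+H_2)\ge\Delta^2\min(1,E)^2/\mathrm{poly}(A). \tag{S.12}$$

Call a spin *polarized* if $f(a_i)\ge\Delta^{1/3}$. Let $H_{XY}$ have the form (9), with $\mu_i=\Delta f(a_i)$ and an interaction of norm at most $\Delta^2\mathrm{poly}(\Lambda)$. Let $V$ act only on polarized spins and obey the same norm bound. We claim that

$$\operatorname{gap}(H_{XY}+V)\ge\tfrac12\operatorname{gap}H_{XY}-\Delta^{7/3}\mathrm{poly}(\Lambda). \tag{S.13}$$

Let $V_0$ be the mean of $V$ in the state where all polarized spins have $X=1$, and let $\Pi'$ project on the complement of that state. Comparison with the trial state $|+\cdots+\rangle$ gives the first inequality below, and Cauchy–Schwarz gives the second:

$$2\Delta^{4/3}\Pi'\le H_{XY}-E_0+\Delta^2\mathrm{poly}(\Lambda),\qquad\pm(V-V_0)\le C\|V\|(\Delta^{1/3}+\Delta^{-1/3}\Pi').$$

Here $E_0$ is the ground energy of $H_{XY}$. The min–max principle now gives Eq. (S.13).

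By Lemma 1(2), each term of Eq. (S.5) containing $G(-a_i,a_j)$ either acts on two polarized spins or has norm $O(\Delta^{13/6})$. Such terms cannot close a gap of size $\Delta^2/\mathrm{poly}(A)$.

The matrix $G(a_i,a_j)$ is a Gram matrix, and its entries are nonnegative by Lemma 1(2). The mediators come in identical pairs. The only remaining obstacle to using Eq. (10) is that the two numbers in a dimer differ.

*Case $w\ge A^{3/4}$.* Replace $a_{\alpha2}$ by $a_{\alpha1}$ in $G(a_i,a_j)$. By Lemma 1(3), this changes the Hamiltonian by at most

$$CN_p^2\Delta^2w^{-3/2}A^{-1}\le CN_p^2\Delta^2A^{-17/8}.$$

The same lemma gives $G(a_i,a_i)\ge c/A^2$ on the register, and shows that all mediators are polarized. By Eq. (S.13), we may add 1 to the four entries of $G$ within each mediator pair. This preserves the hypotheses of Eq. (10), which then gives a gap $c\Delta^2A^{-2}N_p^{-4}$. That dominates the error above, because $N_p\le\mathrm{poly}(\Lambda)$ and $A\gg\Lambda$.

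*Case $w\le A^{3/4}$.* By Lemma 1(1), the fields on the register are negligible. So are its terms $G(-a_i,a_j)$ and its couplings to the mediators. The two subsystems therefore decouple.

For the mediators, Lemma 1(3) and Eqs. (10) and (S.13) give a gap $\Delta^2/\mathrm{poly}(A)$. For the register there are two subcases.

- If $w\ge\sqrt\Lambda$, again replace $a_{\alpha2}$ by $a_{\alpha1}$. The change is at most $Cn^2\Delta^2A^{-2}\Lambda^{-1/4}$, while Eq. (10) gives a gap $c\Delta^2A^{-2}n^{-4}$.
- If $w\le\sqrt\Lambda$, couplings between different dimers are negligible. Each dimer has gap $2\Delta^2G(a_{\alpha1},a_{\alpha2})$. By Lemma 1(4), this is at least $c\Delta^2\min(1,E)^2/(wA^2)$.

This proves Eq. (S.12).

**Range 3: $w\ge C_0A$ and $\Delta\le K^{2/3}$.**

By Lemma 1(3), every $f(a_i)$ is at least $\frac12$. So $H_1$ has gap at least $\Delta$. Since $w^2$ is comparable to $L\Delta$, the error in Eq. (S.4) with $p=1$ is much smaller than $\Delta$.

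**Range 4: $\Delta\ge K^{2/3}$.**

We need one more lemma.

**Lemma 2.** Let $M$ be the collective spin of a set $I$ of $2j$ spins, where $j\ge3$ is an integer. Let $x=\frac12\sum_ix_iZ_i$, summed over all spins, and let $\sigma=\sum_i|x_i|$. Suppose that $\Delta\ge t\ge C\sigma^2$ and $tj\ge C\rho^2$. Then

$$(\rho M^z+x)^2-2tM^x-\Delta\sum_{i\notin I}X_i$$

has gap at least $t/2$.

*Proof.* Put $H_c=\rho^2(M^z)^2-2tM^x$, with ground energy $e_c$. We first show that its gap is at least $t$.

In the sector of total spin $j$, $H_c$ agrees up to a constant with $-\rho^2[(M^x)^2+(M^y)^2]-2tM^x$. The ground state of the latter operator lies in that sector, by Perron–Frobenius. So (LY) gives a gap of at least $2t$ within the sector.

The ground energy of a sector is nonincreasing in its total spin, since $\beta_j(\ell)$ increases with $j$. It remains to compare total spins $j-1$ and $j$. Let $\phi\ge0$ be the ground state for spin $j-1$. Comparison with the uniform trial vector on $|\ell|\le2$ gives

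$$\langle M^x\rangle_\phi\ge\tfrac45(j-1)-\rho^2/t\ge\tfrac34(j-1).$$

Thus $\sum_\ell\phi(\ell)\phi(\ell+1)\ge\frac12$. On the relevant bonds $\beta_j-\beta_{j-1}\ge1$. Using $\phi$ as a trial vector for spin $j$ therefore lowers the energy by at least $t$.

Next we use Gaussian domination. In the Trotter formula for $\operatorname{Tr}e^{-\beta[(\rho M^z+\xi)^2-2tM^x]}$, with $\xi$ real, write each Gaussian factor as a Fourier integral. Then $\xi$ appears only in a phase. That phase multiplies the $2j$-th power of a single-spin trace, which is real by conjugation with $X$. The partition function is thus largest at $\xi=0$. Taking $\beta\to\infty$ and $\xi=\pm\sqrt t$ gives

$$\pm2\rho M^z\le t^{-1/2}\widehat H,\qquad\widehat H=H_c-e_c+t.$$

Also $Z_i\widehat HZ_i\le\widehat H+2t\le3\widehat H$ for every $i$. By Cauchy–Schwarz,

$$\pm(2\rho M^zx+x^2)\le(\sigma t^{-1/2}+\sigma^2/t)\widehat H.$$

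The prefactor is small, and the Hamiltonian with $x=0$ has gap at least $t$. The min–max principle finishes the proof. ∎

For $K^{2/3}\le\Delta\le K^3$, apply Lemma 2 to Eq. (S.3), with $\rho=\sqrt\zeta\le1$, $\sigma\le\mathrm{poly}(A)$ and

$$t=t_s\ge c\Delta\min(1,E')\ge K^{1/3}.$$

For $\Delta\ge K^3$, apply it directly to Eq. (2). Take $I$ to be the whole buffer, with $\rho=B$, $t=\Delta$ and $\sigma\le2K$.

This completes the proof of Eq. (4) and of the Theorem.

### S.VII. Derivation of the corollaries

**Corollary 1.** By Eqs. (4) and (5), the gap on $\mathcal S$ is inverse-polynomial for all $\Gamma\ge\epsilon$. At a polynomially large initial $\Delta$, the ground state is within $\epsilon$ of $|+\rangle^{\otimes N}$. For a linear path of duration $T$, the adiabatic theorem [20] bounds the error by $1/T$ times a polynomial in the norms and the inverse gap. So a polynomial $T$ suffices. By Eq. (5), the final ground state is within $O(\epsilon/\delta)$ of the encoded one.

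**Corollary 2.** Eq. (2) is a two-local stoquastic Hamiltonian, so the problem is in StoqMA. The same problem for general transverse-field Ising models is StoqMA-complete [7].

Given such a model, rescale its coefficients to modulus at most 1. Conjugate by $Z_v$ where needed, so that the transverse terms read $-\Gamma_vX_v$ with $\Gamma_v\ge0$. Set $\gamma_v=\max(1,\Gamma_v/\epsilon)$, and choose a rational $\Delta$ with $\epsilon\le\Gamma\le\epsilon+\epsilon^3$. By Eq. (5), the ground energy of $H(\Delta)$ determines that of the given model to within $O(n\epsilon)$. Since $\lambda$ is inverse-polynomial and $e(\Delta)$ is computable, a small enough inverse-polynomial $\epsilon$ gives the reduction.

**Corollary 3.** Ramping adiabatically down to $\Gamma=1/\epsilon$ prepares $\mathcal E|+\rangle^{\otimes n}$ up to $O(n^2\epsilon)$. Take $\gamma_v=1$ and the cost function

$$H_P=\sum_v(v/n)Z_v+\chi\sum_{u<v}Z_uZ_v.$$

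By Eq. (5), switching $\Gamma$ between $\epsilon$ and $1/\epsilon$ implements any sequence of pulses $e^{-i\theta H_P}$ and $e^{i\theta'\sum_vX_v}$ with $\theta,\theta'\ge0$. The error is $\epsilon$ times a polynomial in $n$, the number of pulses and their total length. Universality of such pulses is known [9], and we include a short argument.

For $\chi=0$ both pulses are periodic, so their inverses are available. Conjugating one by the other gives the generators

$$\sum_v\Big[\cos\frac{2\pi kv}{2n+1}X_v+\sin\frac{2\pi kv}{2n+1}Y_v\Big],\qquad k=0,\dots,2n.$$

A discrete Fourier transform in $k$ isolates each $X_v$ and $Y_v$. The Trotter formula then gives every one-qubit gate with polynomially many pulses.

Choose $\chi$ inverse-polynomially small, so that it does not spoil these gates. Now wait for a total time $O(1/\chi)$, with spin-echo flips that follow nonconstant rows of a Hadamard matrix. Give qubits $u$ and $v$ the same row and all other qubits distinct rows. This cancels every term of $H_P$ except $\chi Z_uZ_v$ and produces an entangling gate. Choosing $\epsilon$ last makes the total error inverse-polynomially small.

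By Sec. S.I, Corollaries 1 and 3 also hold for the Dicke Hamiltonian (1), with an initially empty cavity and polynomially large $|\omega|$.
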